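# Certifying a Single Instrumental Variable: Soundness Beyond Linear Models and Optimal Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data can refute an instrumental variable, but a variable that survives the known tests may still give the wrong causal effect. In linear models a hidden "choke point" can deceive the tests for all parameter values. We show that this obstruction largely disappears in discrete and nonlinear additive models. The hidden structure is arbitrary, and we exclude only a few values of one number, the level of the treatment's own noise. For a treatment with finitely many values, a single variable passes a residual independence test if and only if it is a valid instrument, except at finitely many noise levels. For a continuous treatment with a Gaussian or Laplace noise component, and under a completeness condition, two conditional moments certify the dose-response curve up to an affine term, except at countably many levels. Generic nonlinearity in the other causes of the outcome then fixes the slope. For a binary treatment we give confidence intervals whose coverage, averaged over the noise level, holds even if all $M$ candidate instruments are invalid. When one candidate is valid, their radius is of order $M^{1/2}n^{-1/4}$ up to a logarithm of $M$, and we prove that this rate is optimal.

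## 1 CONTRIBUTION

Suppose that a treatment $X$ acts on a real outcome $Y$ through the structural equation
$$Y=f_0(X)+R, \tag{1}$$
where $R$ collects the influence of all other causes of $Y$. The function $f_0$ is unknown, and $f_0(x)-f_0(x')$ is the effect of replacing $do(X=x')$ by $do(X=x)$. Hidden common causes make $R$ dependent on $X$, so regression does not recover $f_0$.

We also observe a finite set $\mathbf V$ of variables that precede $X$ and $Y$. A *candidate* is a pair $(W,\mathbf Z)$ with $W\in\mathbf V$ and $\mathbf Z\subseteq\mathbf V\setminus\{W\}$. It is a *valid* instrumental variable (IV) if $R\perp\!\!\!\perp W\mid\mathbf Z$. A valid candidate satisfies
$$Y-f(X)\perp\!\!\!\perp W\mid \mathbf Z \tag{2}$$
for some $f$, namely $f_0$. Condition (2) involves only observed variables. IV discovery depends on the converse: having found a candidate and a function that satisfy (2), can we trust them?

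Silva and Shimizu (2015) studied the corresponding question for linear models. They found that wrong answers survive even with non-Gaussian errors and two candidates that agree, and they named additive nonlinear and binary models as the next cases to examine. We prove three results about those cases.

1. **Discrete treatments.** Condition (2) is equivalent to validity, except at finitely many levels of the treatment's own noise (Theorem 1). There are no conditions on the graph, the hidden variables, moments or ranks. One binary candidate can be certified, however many values the treatment has.

2. **Continuous treatments.** Under a completeness condition, and outside countably many noise levels, only affine errors $f_0-f$ survive a test of conditional means and variances (Theorem 2). If the other parents of $Y$ have generic nonlinear effects, (2) is equivalent to the graphical definition of an instrument (Theorem 3).

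3. **Finite samples.** For a binary treatment, one quadratic polynomial in four covariances bounds the bias of an unverified candidate. This gives confidence intervals that do not assume that any candidate is valid (Theorem 4), and their radius is optimal up to a logarithmic factor (Theorem 5).

Section 2 reviews the problem and earlier work. Section 3 states the population results. Section 4 treats finite samples, and Section 5 works through two examples. Longer proofs are in the Appendix.

## 2 BACKGROUND

When the model comes from a directed acyclic graph (DAG) $\mathcal G$, we take $Y$ to be the only child of $X$ and to have no children. The *Graphical Criteria* of Brito and Pearl (2002) then ask for two things. The set $\mathbf Z$ must leave $W$ d-connected to $X$, and it must d-separate $W$ from $Y$ once the edge $X\to Y$ is deleted. These criteria imply validity.

The basic obstruction to discovery is a hidden variable $X_0$ that carries all the influence of the candidates on both $X$ and $Y$. For instance, let
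$$X=X_0+e_X,\qquad Y=cX_0+e_Y, \tag{3}$$
with independent errors, and let the candidates be causes of $X_0$. The treatment has no effect. Yet every candidate reports the effect $c$, all tetrad constraints between pairs of candidates and $(X,Y)$ hold, and $Y-cX$ is independent of all candidates. No tuning of parameters is involved, so faithfulness assumptions (Spirtes et al., 2000) do not help. Silva and Shimizu call such an $X_0$ a *downstream choke point*.

### 2.1 Previous Work

For discrete treatments, instrumental inequalities can falsify a candidate but cannot confirm it (Pearl, 1995; Kédagni and Mourifié, 2020). For continuous treatments, validity is untestable without restrictions on the structural equations (Gunsilius, 2021). Majority and plurality rules assume that enough candidates are valid (Kang et al., 2016; Z. Guo et al., 2018), and they return $c$ in model (3).

The closest work tests candidates within additive models. Chu et al. (2001) assume that the candidate is exogenous and that the first stage is additive. They show that a direct effect on $Y$ is then detectable unless it is an affine function of the candidate's effect on $X$. The affine ambiguity in our Theorem 2 is the same one, but we do not assume exogeneity. Xie et al. (2022) derive constraints on a single instrument in linear non-Gaussian models.

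Condition (2) itself is not new. X. Guo et al. (2024) propose it as a test of validity, and X. Guo et al. (2026) extend it to sets of candidates. Their converse results assume non-degeneracy conditions on the residual of an invalid candidate. In the later paper, the assumption is that a mixed derivative of the joint log-density of residual and candidate does not vanish. For a smooth positive density, that is the dependence one wants to establish. Our contribution is to derive this dependence from the structural model.

Beyhum et al. (2022) use residual independence for the opposite purpose: they assume validity and test the additivity in (1). Lewbel (2012) identifies effects from heteroskedasticity under maintained exogeneity restrictions.

Causal discovery with unknown confounding generally admits no uniformly consistent procedures (Robins et al., 2003). We avoid this by averaging over one parameter, in the spirit of smoothed analysis (Spielman and Teng, 2004). Andrews et al. (2024) also obtain average coverage with intervals that widen with a misspecification statistic. They average over the violations of the moment conditions, whereas we let the violations be chosen adversarially.

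### 2.2 Directions

If $f$ is wrong, the residual $Y-f(X)$ retains some of the treatment's own noise. In model (3) the retained part is $-ce_X$, whose law is the same for every unit. This is special to additive noise and a linear error. Otherwise the retained part depends on the treatment that the unit was heading for, and hence on $W$. Other terms may offset this dependence at a particular noise level. We show that they can do so only at a few levels.

## 3 THEORY

Algorithm 1 is the population procedure that our results justify. Relevance is defined below.

> **Algorithm 1.**
> **Input:** the joint distribution of $\mathbf V\cup\{X,Y\}$.
> **Output:** $f_0$ up to an additive constant, or `NA`.
> 1. For each relevant candidate $(W,\mathbf Z)$: if some $f$ with $E[f(X)^2]<\infty$ satisfies (2), return $f$.
> 2. Return `NA`.

### 3.1 Preliminaries

Let $(\mathbf V,X_0,R)$ have an arbitrary joint law. Here $X_0$ is the unobserved treatment before its own noise is applied. Any candidate may cause $R$ or be confounded with it, and $R$ may depend on $X_0$. The observed treatment $X=X_s$ is obtained from $X_0$ by independent randomization at a *level* $s$, in one of two ways.

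- **Redrawing**, $0<s<1$. With probability $1-s$ we have $X_s=X_0$. Otherwise $X_s$ is drawn from a fixed law $\pi$. When $\pi$ is a point mass at a value $x_\ast$, we speak of *withholding*.
- **Additive noise**, $s>0$. The treatment is real and $X_s=X_0+se$.

The analyst does not know $s$. A mechanism that selects some value $x_\ast$ with probability bounded away from zero can always be written in the first form. In the second form, $e$ may be just one component of the error of $X$, with the rest included in $X_0$.

Our statements hold for all levels outside a finite or countable set, which depends on the rest of the model. Assuming that the true level avoids this set plays the role of faithfulness. It holds with probability one if the level is drawn from any continuous law after the rest of the model is fixed.

For a given candidate and an integrable variable $G$, write
$$\Delta G=E[G\mid W,\mathbf Z]-E[G\mid\mathbf Z].$$
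The candidate is *relevant* at level $s$ if every integrable $g(X_s)$ with $\Delta g(X_s)=0$ is almost surely constant. For empty $\mathbf Z$ this is the completeness condition of Newey and Powell (2003). It is a property of the observed distribution. For a binary treatment it says only that $X\not\perp\!\!\!\perp W\mid\mathbf Z$.

We call $\phi=f_0-f$ the *error* of $f$, so that the residual is $T=Y-f(X_s)=\phi(X_s)+R$. The function $f$, or its error, *passes the independence test* if (2) holds. It *passes the variance test* if $f(X_s)$ and $T$ are square integrable and
$$\Delta T=0,\qquad \Delta (T^2)=0. \tag{4}$$
When second moments are finite, (2) implies (4).

### 3.2 The Role of Treatment Noise

**Theorem 1 (Discrete Treatments).** *Let the treatment take finitely many values, with redrawing noise.*

*(i) If a candidate is invalid, then at all but finitely many levels no function passes the independence test.*

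*(ii) If a candidate is valid, then $f_0$ passes at every level. If it is also relevant, every function that passes equals $f_0$ up to a constant.*

Part (i) does not require relevance, and it applies to choke points as to any other violation. There are finitely many candidates. Hence, outside finitely many levels, Algorithm 1 returns the true effect if a valid relevant candidate exists, and returns `NA` otherwise.

No method can dispense with exceptional levels. The proof of Theorem 5 constructs an invalid model that, at one chosen level, has exactly the observed law of a valid model with a different effect.

### 3.3 Equivalence Class Characterization

For general treatments, the errors that survive depend on the kind of noise. Functions are identified when they agree almost surely.

**Theorem 2 (Surviving Errors).** *Let $R$ and $f_0(X_s)$ be square integrable, and fix a candidate. Among the levels at which it is relevant:*

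*(a) under withholding, on any treatment space, a non-constant error passes the variance test at no more than one level;*

*(b) under additive Gaussian noise, a non-affine error passes at no more than countably many levels;*

*(c) under additive Laplace noise, a non-affine error passes at no more than two levels.*

*For other additive noise laws the following holds.*

*(d) Let $d\ge2$, let $X_0$ and $e$ have finite moments of order $2d$, and let $\operatorname{Var}(e)>0$. Restrict $f_0$ and $f$ to polynomials of degree at most $d$. Call the candidate relevant if $\Delta g(X_s)\neq0$ for every non-constant polynomial $g$ of degree at most $2d-2$. For a relevant candidate, a non-affine error passes at no more than one level.*

Parts (a)–(c) assume no smoothness of $f_0$ or $f$. Their relevance condition cannot be tested from finite samples in full generality (Canay et al., 2013). In part (d), and for discrete treatments, relevance is a finite rank condition.

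Model (3) shows that "affine" cannot be replaced by "constant" in (b)–(d). So under additive noise, a choke point or any other hidden structure can falsify the slope of a dose-response curve, but generically nothing else.

A wrong slope also requires the other causes of $Y$ to act in a special way. To make this precise, we perturb each of their effects in three fixed directions, as in the theory of prevalence (Hunt et al., 1992).

**Theorem 3 (Graphical Soundness and Completeness).** *Consider a DAG model in setting (b), (c) or (d), with $E|X_0|<\infty$. Let $A_1,\dots,A_m$ be the observed or hidden parents of $Y$ other than $X$. Suppose they are real with atomless laws, and that*
$$R=R_0(A_1,\dots,A_m,e_Y)+\sum_{j=1}^m\sum_{k=1}^3\theta_{jk}\tanh^k(A_j),$$
*where $R_0$ is arbitrary and square integrable. Assume that, for $A_j\notin\mathbf Z\cup\{W\}$, the independence $A_j\perp\!\!\!\perp W\mid\mathbf Z$ holds only when the corresponding d-separation does.*

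*Then for Lebesgue almost every $\theta$, the following holds at all but countably many levels. A relevant candidate admits a square-integrable $f(X)$ satisfying (2) if and only if it meets the Graphical Criteria. In that case $f=f_0$ up to a constant.*

Under these assumptions Algorithm 1 leaves no equivalence class of effects. It also accepts instruments that are confounded with $X$, which Algorithm 1 of Silva and Shimizu (2015) discards.

## 4 CHALLENGES AND A FINITE-SAMPLE SOLUTION

A finite sample cannot confirm that an equality holds exactly, and the true level may be close to an exceptional one. We therefore need to bound the bias of a candidate that nearly passes. We do this for a binary treatment under withholding, with $x_\ast=0$ and $Y=\beta X+R$.

A *design* consists of $\beta$ and a joint law of $(W_1,\dots,W_M,X_0,R)$ such that
$$|W_j|\le1,\qquad E\max\{R^4,(R+\beta)^4\}\le1.$$
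In particular $|\beta|\le2$. Conditioning sets are empty here. One can condition on a value of a discrete $\mathbf Z$ by treating that stratum as the design.

Fix $h\in(0,1/2]$ and $\alpha\in(0,1)$. A confidence set $C_n$, computed from $n$ independent observations, is *$h$-honest* if
$$\frac1h\int_0^h P_s(\beta\in C_n)\,ds\ \ge\ 1-\alpha\qquad\text{for every design.}$$
This includes designs in which all candidates are invalid and have been tuned to deceive the procedure.

Write $\sigma_j(G)=\operatorname{Cov}(W_j,G)$, and define
$$D_j=\sigma_j(Y)^2-2\sigma_j(Y)\sigma_j(XY)+\sigma_j(X)\sigma_j(Y^2). \tag{5}$$
This polynomial plays the part of a tetrad for a single candidate. Since $X^2=X$, expansion shows that it is unchanged when $Y$ is replaced by $Y-bX$, for any $b$. Take $b=\beta$, and let $r_j=\sigma_j(R)$ measure the violation of validity. The covariances $\sigma_j(X)$ and $\sigma_j(XR)$ are proportional to $1-s$, so
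$$D_j=r_j^2+(1-s)\kappa_j,\qquad \kappa_j=\sigma_j(X_0)\sigma_j(R^2)-2r_j\sigma_j(X_0R). \tag{6}$$
Thus the observable $D_j$ is an affine function of $1-s$ whose intercept is the squared violation. It can be much smaller than $r_j^2$ only on a short interval of levels.

We estimate covariances by medians of means. The result we use is the following (Lugosi and Mendelson, 2019, Theorem 2). There is a universal $C$ such that, for $\delta\le1/2$ and $N\ge C\log(1/\delta)$ independent copies of a variable with variance $v$, the estimator has error at most $C\sqrt{v\log(1/\delta)/N}$ with probability at least $1-\delta$.

Each covariance in (5) is the mean of $(W_j-W_j')(G-G')/2$ over independent pairs of observations, and this variable has variance at most 2. So there is a universal $C_0$ with the following property. If
$$\eta=C_0\sqrt{\log(8M/\alpha)/n}\le1,$$
then all $4M$ covariances are estimated within $\eta$ with probability at least $1-\alpha/2$.

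Algorithm 2 inverts the IV moment conditions, as Anderson and Rubin (1949) did, with an allowance for bias that is read from $D_j$.

> **Algorithm 2.**
> **Input:** $n$ observations of $(W_1,\dots,W_M,X,Y)$; the numbers $h$ and $\alpha$.
> **Output:** an interval for $\beta$.
> 1. Compute the estimates $\hat\sigma_j$, and obtain $\hat D_j$ from (5).
> 2. Set $\epsilon=\alpha h/(4M)$.
> 3. Return the set $C_n$ of all $b\in[-2,2]$ such that, for every $j$,
> $$|\hat\sigma_j(Y)-b\,\hat\sigma_j(X)|\le3\eta+\sqrt{(|\hat D_j|+12\eta)/\epsilon}.$$

**Theorem 4 (Honest Intervals).** *If $\eta\le1$, Algorithm 2 is $h$-honest. Suppose in addition that some $W_j$ is valid and $\sigma_j(X)\ne0$. Then at every level, with probability at least $1-\alpha/2$, all $b\in C_n$ satisfy*
$$|b-\beta|\le\frac{16\sqrt{C_0}}{|\sigma_j(X)|}\left(\frac{M}{\alpha h}\right)^{1/2}\left(\frac{\log(8M/\alpha)}{n}\right)^{1/4}.$$

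***Proof of Theorem 4.*** Call a level bad for $j$ if $|D_j|<\epsilon r_j^2$. By (6), this requires $r_j\neq0$, $\kappa_j<0$ and
$$(1-\epsilon)\rho_0<1-s<(1+\epsilon)\rho_0,\qquad \rho_0=r_j^2/|\kappa_j|.$$
The part of this interval inside $[0,1]$ has length at most $1-(1-\epsilon)/(1+\epsilon)\le2\epsilon$. So the fraction of levels in $(0,h)$ that are bad for some $j$ is at most $2M\epsilon/h=\alpha/2$.

Work on the event that all covariance estimates are within $\eta$. The true covariances have absolute value at most 1, so $|\hat D_j-D_j|\le12\eta$. At a level that is bad for no $j$,
$$|\hat\sigma_j(Y)-\beta\hat\sigma_j(X)|\le3\eta+|r_j|\le3\eta+\sqrt{(|\hat D_j|+12\eta)/\epsilon}$$
for all $j$, and hence $\beta\in C_n$. This proves honesty.

If $W_j$ is valid, then $r_j=D_j=0$. On the same event, every $b\in C_n$ satisfies
$$|b-\beta|\,|\sigma_j(X)|\le6\eta+\sqrt{24\eta/\epsilon}\le8\sqrt{\eta/\epsilon},$$
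which is the stated bound. $\square$

This radius is larger than the $n^{-1/2}$ available with a known instrument, and it grows polynomially with the number of candidates. Both losses are unavoidable.

**Theorem 5 (Optimality).** *Let $C_n$ be any $h$-honest confidence set. For at least half of the levels $s\in(0,h)$, there is a design with the following properties at level $s$. Some $W_j$ is valid and has $\sigma_j(X)\ge1/10$. With probability at least $0.97-2\alpha$, the set $C_n$ contains a point $b$ with*
$$|b-\beta|\ge\frac1{32}\min\left\{1,\ (M/h)^{1/2}\,n^{-1/4}\right\}.$$

For fixed small $\alpha$, Theorems 4 and 5 agree in $n$, $M$ and $h$, up to a factor $(\log 8M)^{1/4}$. In particular, a search through many candidates has a statistical cost that no algorithm can remove, because each candidate may have its own exceptional level.

## 5 EXAMPLES

We return to the choke point of Section 2. In both examples $X$ has no effect on $Y$, and $e_Y$ is an independent centered error.

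**A binary choke point.** Let $X_0$ indicate that a treatment is prescribed, and let the treatment be withheld with probability $s$. Suppose that the prescription itself affects the outcome, so that $Y=cX_0+e_Y$ with $c\ne0$. Every candidate correlated with $X_0$ reports the effect $c/(1-s)$. All tetrad constraints between pairs of candidates and $(X,Y)$ hold, and a vote among the candidates is unanimous. However, $r_j=c\,\sigma_j(X_0)$ and $\kappa_j=-r_j^2$, so
$$D_j=s\,r_j^2>0.$$
Each candidate is refuted on its own.

**A continuous choke point.** Let $X=X_0+se$ with $e$ standard Gaussian, and let $Y=X_0^2+e_Y$. For every relevant candidate, nonparametric IV regression returns $f(x)=x^2$ up to a constant. The residual is $T=e_Y-2sX_0e-s^2e^2$, and
$$\Delta(T^2)=4s^2\Delta(X_0^2)=4s^2\Delta(X^2).$$
This is non-zero by relevance, so the spurious curvature is detected at every level. With $Y=X_0+e_Y$ instead, the spurious slope passes at every level, as Theorem 2 allows.

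## 6 CONCLUSION

When the treatment effect is additive, a single variable can be confirmed as an instrument, and not only refuted. For discrete treatments this needs only that the treatment's noise level avoid a finite set. For continuous treatments with additive noise, the choke point of the linear theory leaves just an affine ambiguity, and generic nonlinearity removes it. For binary treatments, not knowing in advance that an instrument is valid changes the attainable radius from $n^{-1/2}$ to $n^{-1/4}$.

The results have limits. Like faithfulness, the assumption on the noise level cannot be checked from the data. If effects vary between units, a valid instrument may fail the tests. We have not proved Theorem 2 for arbitrary functions together with arbitrary additive noise laws. Optimal finite-sample rates for continuous treatments also remain open.

## APPENDIX: Supplementary Material

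This appendix proves Theorems 1, 2, 3 and 5.

A *contrast* is a bounded function $Q$ of $(W,\mathbf Z)$ with $E[Q\mid\mathbf Z]=0$. For integrable $G$, we have $\Delta G=0$ exactly when $E[QG]=0$ for all contrasts. By uniqueness of Fourier transforms, a random vector $\mathbf G$ is independent of $W$ given $\mathbf Z$ exactly when $E[Qe^{i\xi\cdot\mathbf G}]=0$ for all contrasts $Q$ and all $\xi$.

***Proof of Theorem 1.*** (i) Since the candidate is invalid, there is a contrast $Q$ for which the continuous function
$$\nu(\omega)=E[Qe^{i\omega R}]$$
is non-zero on some open interval. For each treatment value $x$, let
$$\mu_x(\omega)=E[Q\,1\{X_0=x\}\,e^{i\omega R}].$$
Neither function depends on the level.

Let $S$ be the set of levels at which some error passes, and choose such an error $\phi_s$ for each $s\in S$. Put
$$u_s=\frac{s}{1-s},\qquad m_s(\omega)=\sum_x\pi(x)e^{i\omega\phi_s(x)}.$$
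Split the identity $E[Qe^{i\omega T}]=0$ according to whether the treatment was redrawn, and divide by $1-s$. This gives
$$u_s\,m_s(\omega)\,\nu(\omega)+\sum_xe^{i\omega\phi_s(x)}\mu_x(\omega)=0\qquad\text{for all }\omega\in\mathbb R,\ s\in S. \tag{7}$$

We now replace the unknown functions $\nu$ and $\mu_x$ in (7) by finite exponential sums. Let $\mathcal E$ be the ring of finite sums $\sum_\lambda a_\lambda e^{i\lambda\omega}$, with real frequencies and complex coefficients. Its elements are entire functions with uniquely determined coefficients. So $\mathcal E$ is an integral domain, and we let $\mathbb F$ be its field of fractions. If the treatment has $K$ values, consider the vectors
$$\mathbf a_s=\big(u_sm_s;\ (e^{i\omega\phi_s(x)})_x\big)\in\mathbb F^{1+K},\qquad s\in S.$$

Their span does not contain $(1;0,\dots,0)$. Otherwise, after clearing denominators, a finite combination of the $\mathbf a_s$ with coefficients in $\mathcal E$ would equal $(q;0,\dots,0)$ for some non-zero $q\in\mathcal E$. The same combination of the identities (7) would give $q\nu=0$. Then $q$ would vanish on an interval, which is impossible.

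Hence some $\mathbb F$-linear functional vanishes on every $\mathbf a_s$ but not on $(1;0,\dots,0)$. Clearing denominators gives $p,p_x\in\mathcal E$, independent of $s$, with $p\ne0$ and
$$u_s\,p\,m_s+\sum_xp_x\,e^{i\omega\phi_s(x)}=0\qquad\text{for all }s\in S. \tag{8}$$

Let $a\neq0$ be the coefficient of the highest frequency of $p$. Let $B_s$ be the set of points of the support of $\pi$ at which $\phi_s$ is largest. The highest frequency of $pm_s$ has coefficient $a\,\pi(B_s)\neq0$. Comparing coefficients at that frequency in (8) gives
$$u_s\,a\,\pi(B_s)+\sum_x a_{x,s}=0,$$
where each $a_{x,s}$ is either zero or one of the finitely many coefficients of $p_x$. There are finitely many possibilities for $B_s$ and the $a_{x,s}$, and each determines $u_s$. Since $s\mapsto u_s$ is injective, $S$ is finite.

(ii) For a valid candidate, $f_0$ passes by definition. If an error $\phi$ also passes, then for every contrast
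$$E\big[Qe^{i\omega R}(e^{i\omega\phi(X_s)}-1)\big]=0.$$
Divide by $\omega$ and let $\omega\to0$. Since $\phi$ is bounded, we obtain $E[Q\phi(X_s)]=0$. By relevance, $\phi(X_s)$ is constant. $\square$

The proof of Theorem 2 compares two levels $s<t$. In cases (a)–(c), we can generate $X_t$ from $X_s$ by a further independent randomization.

- For withholding, withhold again with probability $(t-s)/(1-s)$.
- For standard Gaussian $e$, add a centered Gaussian of variance $t^2-s^2$.
- For standard Laplace $e$, add an independent copy of $te$ with probability $1-s^2/t^2$, and otherwise add nothing.

The last rule follows from the identity of characteristic functions
$$\frac{1+s^2\omega^2}{1+t^2\omega^2}=\frac{s^2}{t^2}+\Big(1-\frac{s^2}{t^2}\Big)\frac1{1+t^2\omega^2}.$$

**Lemma 6.** *In cases (a)–(c), suppose that errors $\phi_s$ and $\phi_t$ pass the variance test at levels $s<t$, and that the candidate is relevant at $s$. Define*
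$$u(x)=E[\phi_t(X_t)\mid X_s=x],\qquad v(x)=\operatorname{Var}(\phi_t(X_t)\mid X_s=x).$$
*Then $u(X_s)-\phi_s(X_s)$ and $v(X_s)$ are almost surely constant.*

***Proof of Lemma 6.*** Let $T_s$ and $T_t$ be the two residuals. Given $(\mathbf V,R,X_s)$, the variable $T_t$ has mean $u(X_s)+R$ and variance $v(X_s)$. Therefore
$$\Delta\big(u(X_s)-\phi_s(X_s)\big)=\Delta T_t-\Delta T_s=0.$$
By relevance, $u(X_s)-\phi_s(X_s)$ is a constant $k$. It follows that
$$0=\Delta(T_t^2)=\Delta\big((T_s+k)^2\big)+\Delta v(X_s)=\Delta v(X_s).$$
Since $v(X_s)$ is integrable, relevance applies again. $\square$

***Proof of Theorem 2.*** (a) Suppose that non-constant errors pass at two relevant levels $s<t$. With $q=(t-s)/(1-s)\in(0,1)$,
$$v(x)=q(1-q)\big(\phi_t(x)-\phi_t(x_\ast)\big)^2.$$
This vanishes at $x_\ast$, which is an atom of $X_s$. By Lemma 6 it vanishes almost surely. The laws of $X_s$ and $X_t$ have the same null sets, so $\phi_t(X_t)$ is constant, a contradiction.

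(b) Every $X_s$ has a positive density, so "almost surely" means "Lebesgue almost everywhere". If $\phi(X_t)$ is square integrable, Fubini's theorem gives a point $z$ with
$$\int\phi(y)^2e^{-(y-z)^2/(2t^2)}\,dy<\infty. \tag{9}$$
Hence the convolutions of $\phi$ and $\phi^2$ with any Gaussian density of variance less than $t^2$ are finite and smooth on all of $\mathbb R$.

Let $S$ be the set of relevant levels at which a non-affine error passes, and suppose that $S$ is uncountable. Only countably many points of $S$ are isolated from the left. So there are $t<t'$ in $S$ and a strictly increasing sequence $s_k\to t$ in $S$.

Let $\phi$ be a non-affine error passing at $t$. By Lemma 6 for the pair $(t,t')$, it agrees almost everywhere with a smooth function, and we use that version. By Lemma 6 for $(s_k,t)$ and continuity,
$$\operatorname{Var}\phi(x+\tau_kN)\ \text{ does not depend on }x, \tag{10}$$
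where $N$ is standard Gaussian and $\tau_k^2=t^2-s_k^2\to0$.

For fixed $x$, the quotient $(\phi(x+\tau N)-\phi(x))/\tau$ converges in $L^2$ to $\phi'(x)N$ as $\tau\to0$. Indeed, on $\{|\tau N|\le1\}$ it is dominated by a multiple of $|N|$. On the complement its second moment is at most
$$\tau^{-3}\int_{|y-x|>1}(\phi(y)-\phi(x))^2e^{-(y-x)^2/(2\tau^2)}\,dy,$$
which tends to zero by (9).

Divide the variance in (10) by $\tau_k^2$ and pass to the limit. This shows that $\phi'(x)^2$ is constant. Since $\phi'$ is continuous, $\phi$ is affine, a contradiction.

(c) Again every $X_s$ has a positive density. Suppose that non-affine errors pass at three relevant levels $s_1<s_2<t$, and let $\phi$ be the error at $t$. Define
$$Lg(x)=\frac1{2t}\int g(y)e^{-|y-x|/t}\,dy.$$
For $g=\phi$ and $g=\phi^2$, this integral converges absolutely at some $x$, and therefore at every $x$. The function $Lg$ has a locally absolutely continuous derivative, and $Lg-t^2(Lg)''=g$ almost everywhere.

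Put $w=L\phi$ and $q_i=1-s_i^2/t^2$. For the pair $(s_i,t)$, the conditional variance in Lemma 6 is
$$q_i\big(L(\phi^2)-w^2\big)+q_i(1-q_i)(w-\phi)^2.$$
It is constant for two distinct non-zero values of $q_i$. So there are constants $a$ and $b$ with
$$(w-\phi)^2=a,\qquad L(\phi^2)=w^2+b$$
almost everywhere. The second identity holds everywhere by continuity.

Since $\phi=w-t^2w''$, the first identity gives
$$\phi^2=w^2-2t^2ww''+a.$$
Applying $1-t^2\,d^2/dx^2$ to the second gives
$$\phi^2=w^2+b-2t^2(w')^2-2t^2ww''.$$
Subtracting, we find $2t^2(w')^2=b-a$. Since $w'$ is continuous, $w$ is affine. Then $\phi=w$ is affine, a contradiction.

(d) The map $g\mapsto E\,g(\cdot+se)$ is a bijection of the polynomials of degree at most $2d$, and it preserves degrees and leading coefficients. So polynomial relevance of $X_s$ is equivalent to polynomial relevance of $X_0$.

Suppose that errors $\phi_s$ and $\phi_t$ pass at levels $s\ne t$, and that $\phi_s$ has degree $k\ge2$ and leading coefficient $a$. Let
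$$u_s(x)=E\,\phi_s(x+se),\qquad v_s(x)=\operatorname{Var}\phi_s(x+se),$$
and define $u_t,v_t$ likewise. Conditioning on $(\mathbf V,X_0,R)$ turns (4) into
$$\Delta\big(u_s(X_0)+R\big)=0,\qquad \Delta\big((u_s(X_0)+R)^2\big)+\Delta v_s(X_0)=0,$$
with the same equations at $t$.

The mean equations and relevance show that $u_s-u_t$ is constant, since $d\le2d-2$. In particular, $\phi_t$ also has leading term $ax^k$. The second-moment equations then give $\Delta(v_s-v_t)(X_0)=0$. But $v_s-v_t$ has leading term
$$k^2a^2(s^2-t^2)\operatorname{Var}(e)\,x^{2k-2}.$$
It is therefore non-constant and of degree at most $2d-2$, which contradicts relevance. $\square$

***Proof of Theorem 3.*** There are finitely many candidates, so it suffices to treat one. We may assume that it is relevant at some level. Then $\Delta X_0=\Delta X_s\ne0$, and some contrast $Q_0$ has $E[Q_0X_0]\ne0$.

If the Graphical Criteria hold, the candidate is valid and $f_0$ passes. Any passing error has $\Delta\phi(X_s)=0$, and is constant at a relevant level.

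Suppose that the criteria fail. By relevance, $W$ is d-connected to $X$ and is not a function of $\mathbf Z$. So, after deleting $X\to Y$, there is an active path from $W$ to $Y$. It ends with an edge $A_j\to Y$, where $A_j\notin\mathbf Z$. Either $A_j=W$, or $A_j$ is d-connected to $W$ given $\mathbf Z$. In both cases
$$A_j\not\perp\!\!\!\perp W\mid\mathbf Z. \tag{11}$$
For each $\theta$, Theorem 2 excludes non-affine errors outside countably many levels. It remains to show that, for almost every $\theta$, no affine error passes the independence test at any level.

Write $R_\theta$ for $R$. Suppose that an error of slope $c$ passes at level $s$. The characteristic function of $cse$ is non-zero near the origin, so for some integer $N\ge\max\{1,|c|\}$,
$$E\big[Qe^{i\omega(cX_0+R_\theta)}\big]=0\quad\text{for all contrasts }Q\text{ and all }|\omega|\le1/N. \tag{12}$$
Let $\Theta_N$ be the set of $\theta$ for which (12) holds with some $|c|\le N$. This set is closed and does not depend on $s$. Suppose that it has positive measure.

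Differentiating (12) at $\omega=0$ shows that, on $\Theta_N$,
$$c=c(\theta)=-E[Q_0R_\theta]/E[Q_0X_0],$$
which is an affine function of $\theta$. Within the three-dimensional space of $(\theta_{j1},\theta_{j2},\theta_{j3})$, choose a two-dimensional subspace $H$ along which $c(\theta)$ is constant. By Fubini's theorem, some translate $\theta^\ast+H$ meets $\Theta_N$ in a set of positive area.

Put
$$T^\ast=c(\theta^\ast)X_0+R_{\theta^\ast},\qquad \mathbf G=(\tanh A_j,\ \tanh^2A_j,\ \tanh^3A_j).$$
For each contrast $Q$ and each $|\omega|\le1/N$, the function
$$\xi\mapsto E\big[Qe^{i\omega(T^\ast+\xi\cdot\mathbf G)}\big]$$
is real analytic on $H$, because $\mathbf G$ is bounded. It vanishes on a set of positive area, and hence on all of $H$. Replace $\xi$ by $\xi/\omega$ and let $\omega\to0$. We obtain $E[Qe^{i\xi\cdot\mathbf G}]=0$ for all $\xi\in H$. So the orthogonal projection of $\mathbf G$ onto $H$ is independent of $W$ given $\mathbf Z$.

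The chord of the curve $a\mapsto(a,a^2,a^3)$ between distinct parameters $a$ and $b$ has direction $(1,\ a+b,\ a^2+ab+b^2)$. This direction determines $\{a,b\}$. The projection onto $H$ therefore identifies at most one pair of points of the curve. Since $A_j$ has no atoms, it is almost surely a measurable function of the projection of $\mathbf G$. This contradicts (11). Hence every $\Theta_N$ is null, and so is their union. $\square$

***Proof of Theorem 5.*** We build one design with zero effect that, at every level in $(0,h)$, is close to a valid design with a non-zero effect. At the end all outcomes are divided by 4 to meet the moment bound.

*The invalid design.* Write $\rho=1-s\in[1/2,1]$, and set
$$c=\tfrac18\min\{1,(M/h)^{1/2}n^{-1/4}\},\qquad \rho_j=1-jh/M\quad(j=1,\dots,M).$$
Let $\ell$ be the standard logistic density. It satisfies $|\ell'|\le\ell$ and $|\ell''|\le\ell$. Consequently $\ell(y+a)\le\frac43\ell(y)$ for $|a|\le1/4$. Define
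$$g_\rho(y)=(1-\rho)\ell(y)+\rho\,\ell(y+c/\rho).$$
With $a=c/\rho\le2c\le1/4$, Taylor's theorem gives
$$|\partial_\rho g_\rho(y)|=|\ell(y+a)-\ell(y)-a\ell'(y+a)|\le4c^2\ell(y). \tag{13}$$

Let $\beta=0$. Let $X_0$ be a fair coin, let $R$ have density $\ell$, and let $U$ be uniform on $(0,1)$, all independent. Put
$$\gamma_j=\begin{cases}1/2&\text{if }X_0=1,\\[2pt] -g_{\rho_j}(R)/(2\ell(R))&\text{if }X_0=0.\end{cases}$$
The second value lies in $[-2/3,0]$. Let $W_j=1$ if $U<(1+\gamma_j)/2$, and $W_j=-1$ otherwise. Then $E[W_j\mid X_0,R]=\gamma_j$.

Fix a level $s\in(0,h)$, and let $P$ be the observed law. Choose $j$ with $|\rho-\rho_j|\le h/M$. Put $\beta'=c/\rho$ and $T=Y-\beta'X$. The density of $T$ is
$$p(y)=(1-\rho/2)\ell(y)+(\rho/2)\ell(y+\beta')\ge\ell(y)/2.$$
The function $m(y)=E[W_j\mid T=y]$ satisfies
$$m(y)p(y)=\tfrac14\big(g_\rho(y)-g_{\rho_j}(y)\big).$$
By (13),
$$|m(y)|\le2c^2h/M\le1/64. \tag{14}$$

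*The valid design.* Define a law $P'$ as follows. Let $W_j$ be a fair sign, independent of $T$, and let $T$ have density $p$. Given $(W_j,T)$, draw $X$ and the other candidates as under $P$. Finally set $Y=\beta'X+T$. Then
$$dP/dP'=1+W_j\,m(T).$$

We check that $P'$ arises from a design at the same level $s$. It suffices to show that $P(X=1\mid\mathbf W,T)\le\rho$, where $\mathbf W=(W_1,\dots,W_M)$. One can then draw the new $X_0$ with this probability divided by $\rho$.

The probability is zero unless $\mathbf W$ is one of the two constant sign vectors. Such a vector has probability $q\le3/4$ given $X_0=1$ and $R$. It has probability at least $1/6$ given $X_0=0$ and $R$. So the conditional odds of $X=1$ are at most
$$\frac{\frac43\rho q}{(1-\rho)q+\frac16}\le\frac{\rho}{1-\rho},$$
where the inequality holds because $(1-\rho)q/3\le1/6$.

Thus $P'$ comes from a design with effect $\beta'\ge c$, in which $T$ plays the role of $R$ and $W_j$ is valid. Under $P$ we have $E[W_jX]=\rho/4\ge1/8$. By (14), under $P'$,
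$$\sigma_j(X)\ge1/8-1/64>1/10.$$
The logistic law has $L^4$ norm below 3, and $|T|$ and $|T+\beta'|$ are at most $|R|+1/4$ under $P$. So both designs meet the moment bound after outcomes are divided by 4.

*Comparison.* By (14), the Kullback–Leibler divergence of $P$ from $P'$ is at most $E[m(T)^2]\le4c^4h^2/M^2$. Pinsker's inequality bounds the total variation distance between samples of size $n$ by
$$\sqrt{2n}\,c^2h/M\le\sqrt2/64<0.03.$$

Apply honesty to the invalid design. By Markov's inequality, $P(0\in C_n)\ge1-2\alpha$ for at least half of the levels in $(0,h)$. At each such level, $P'(0\in C_n)\ge0.97-2\alpha$. After rescaling, the effect under $P'$ is $\beta'/4\ge c/4$, which is the stated distance. $\square$

**Remarks:** At $\rho=\rho_j$, the last construction has $m=0$ and hence $P=P'$. This is the exceptional level mentioned after Theorem 1. It also shows that the count in Theorem 2(a) is attained.

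Under withholding, Theorem 1(i) does not need the additive equation (1). Let $Y(x)$ be arbitrary potential outcomes. In the proof, define $\nu$ with $Y(x_\ast)$ in place of $R$, define $\mu_x$ with $Y(x)$ in place of $R$, and take $\phi=-f$. Equation (7) is unchanged. So, outside finitely many levels, passing (2) implies $Y(x_\ast)\perp\!\!\!\perp W\mid\mathbf Z$ even when effects vary between units.

Theorem 1(i) does not extend to continuous treatments without a relevance condition. Let $W\in\{0,1\}$ be a fair coin, let $R=W$, and let $X_0$ be uniform on $(1+W,2+W)$, with withholding to $x_\ast=0$. For $s\le1/2$, let $\phi$ equal $1$ on a subinterval of $(1,2)$ of length $s/(1-s)$, equal $-1$ on $(2,3)$, and vanish elsewhere. The residual is then Bernoulli with parameter $s$ for both values of $W$. This invalid candidate passes (2) on a whole interval of levels.
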